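# Matching Upper and Lower Risk Bounds for Unsupervised Cross-Domain Mapping

Claude

*Autonomous unpublished manuscript*

## Abstract

Mappings between two domains are routinely learned from unpaired samples, but for a general class of generators it is not known how small the error can be made. Galanti, Benaim and Wolf bound it by the diameter of the set of possible outputs, a discrepancy, an approximation error for the gradients of the discriminators, and the complexities of the generators and the discriminators.

We prove a stronger theorem and a converse to it. Both are expressed through one quantity, the *chain profile* of the hypothesis class. The profile bounds the risk of every hypothesis from above, with no diameter, gradient or discriminator-complexity term. For continuous hypotheses, it also bounds the risk of every algorithm from below. The two bounds differ by absolute constants and by a metric entropy factor in the sample size, which cannot be dropped. No regularity of the source distribution is assumed.

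As an application, we find the minimax risk of autoregressive ReLU networks of logarithmic depth in dimension $N\ge2$. With $m$ samples and approximation error $\epsilon$, it is $(\epsilon+1/m)^{2^{1-N}}$ up to logarithms. In dimension three, it grows exponentially with the depth until it reaches this value.

## 1. Introduction

In unsupervised cross-domain mapping, a learner receives samples from a distribution $D_A$ and, independently, samples from its image $D_B$ under an unknown function $y$. It must recover $y$. Many functions carry $D_A$ to $D_B$, so any guarantee has to explain how the wrong ones are excluded.

One line of work describes this ambiguity (Moriakov et al., 2020) or removes it through additional structure, such as several pairs of distributions (Shrestha and Fu, 2024), a sparse Jacobian with one aligned pair (Shrestha et al., 2026), or a shared metric (Syrota et al., 2026). A second line obtains rates when $y$ is the gradient of a convex function (Hütter and Rigollet, 2021; Vacher and Vialard, 2022). Divol et al. (2022) do so for general families of smooth potentials, provided that $D_A$ satisfies a Poincaré inequality.

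For an arbitrary hypothesis class, the closest result to ours is the main theorem of Galanti, Benaim and Wolf (2018), which builds on Benaim et al. (2018). It leaves three issues open. Its leading term is the largest distance from the learned mapping to another possible output, and the theorem does not control that distance. It pays for the complexity of the discriminators and never decays faster than $m^{-1/2}$. Finally, it has no lower bound.

We address all three by identifying what makes two mappings hard to tell apart. Suppose that $h(x_i)=g(x_{i+1})$ along a long sequence of points. If the source spreads its mass smoothly along the sequence, then $h$ and $g$ generate almost the same distribution, however much they disagree at each point. We show that such chains are the only obstruction. When they are absent, a single discriminator separates $h$ from $g$.

## 2. Contributions

1. Thm. 1 bounds the risk of every hypothesis by the chain profile, evaluated at a discrepancy computed from unpaired data. It implies the bound of Galanti et al. (Sec. 5.2).
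2. Thm. 2 shows that the same profile is a lower bound for all algorithms. This determines the minimax risk of every class of continuous generators, up to constants and an entropy factor in the sample size (Cor. 3).
3. In Sec. 6.1, we bound the profile under identifiability, under a gradient condition, and for positive definite linear maps. In the last case, the rate improves from $m^{-1/2}$ to $(\log m)/m$ for every source distribution on a ball.
4. Thm. 7 gives the minimax exponent for autoregressive ReLU networks and shows that depth has an exponential cost.

To our knowledge, the profile, the resulting characterization and the rates of Thm. 7 are new. The method has several classical sources. Estimation by pairwise tests between convex sets is due to Le Cam (1973) and Birgé (1983). Its duality with two-point lower bounds was developed by Donoho and Liu (1991), Goldenshluger et al. (2015) and Polyanskiy and Wu (2019). Discriminators tailored to the model appear in Yatracos (1985) and Bai et al. (2019). We use the variational form of the Hellinger distance (Nowozin et al., 2016), with a midpoint device in the spirit of Baraud (2011). Building a potential by optimizing over chains goes back to Rockafellar (1966) and Conley (1978). Lem. 10 combines that idea with the classical Riccati criterion for the positivity of a tridiagonal matrix.

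## 3. Background

### 3.1 Terminology and Notations

The norm $\|\cdot\|$ is Euclidean, and $\|f\|_\infty=\sup_x\|f(x)\|$. The distribution of $h(x)$ for $x\sim D$ is $h\circ D$, and
$$R_D[f,g]=\mathbb E_{x\sim D}\|f(x)-g(x)\|^2 .$$
A sample is identified with its empirical distribution. For $d\in C^2$, $\beta(d)$ is the supremum of the operator norm of its Hessian. All sets and mappings are Borel. The symbols $\lesssim$ and $\asymp$ hide absolute constants unless stated otherwise.

### 3.2 The IPM Bound

For a symmetric class $\mathcal C$ of discriminators, the integral probability metric (IPM) is $\rho_{\mathcal C}(D,D')=\sup_{d\in\mathcal C}(\mathbb E_Dd-\mathbb E_{D'}d)$. Let $\mathcal S_A,\mathcal S_B$ be the two samples and $m$ the smaller of their sizes. Let $\mathcal P\subset\mathcal H$ be the set of possible outputs of an algorithm, and suppose that their empirical IPMs are within a factor $c$ of one another. For a uniformly bounded class $\mathcal C\subset C^2$, Galanti et al. (2018, Thm. 1) prove that, with probability $1-\delta$, every $h_1\in\mathcal P$ satisfies
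$$R_{D_A}[h_1,y]\lesssim\sup_{h_2\in\mathcal P}R_{\mathcal S_A}[h_1,h_2]+c\inf_{h\in\mathcal P}\rho_{\mathcal C}(h\circ\mathcal S_A,\mathcal S_B)+\inf_{h\in\mathcal P}\ \inf_{d\in\mathcal C,\ \beta(d)\le1}\mathcal K(h,d;y)+\Xi. \tag{1}$$
Here $\mathcal K(h,d;y)=\mathbb E_{D_A}\|\nabla d(y(x))-(h(x)-y(x))\|$. The term $\Xi$ is the sum of $\sqrt{\log(1/\delta)/m}$ and the empirical Rademacher complexities of $\mathcal C$, of $\mathcal C\circ\mathcal H$ and of $\ell_{\mathcal H}=\{\|h-g\|^2:h,g\in\mathcal H\}$.

## 4. Problem Setup

Let $\mathcal X_A\subset\mathbb R^N$. Let $\mathcal X_B\subset\mathbb R^M$ be convex and bounded, and scale it to have diameter $1$. As in the proof of Eq. 1, the hypotheses map $\mathcal X_A$ into $\mathcal X_B$. So does the target $y$, which need not belong to $\mathcal H$. The learner receives independent samples
$$\mathcal S_A=(x_i)_{i\le m_1}\sim D_A^{m_1},\qquad\mathcal S_B=(b_j)_{j\le m_2}\sim D_B^{m_2},\qquad D_B=y\circ D_A,$$
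and $m=\min(m_1,m_2)$.

The learner chooses a confidence level $\delta\in(0,1)$, a resolution $\gamma\in(0,1]$, and a partition of $\mathcal X_A$ into nonempty cells $X_1,\dots,X_k$. The partition lets the bound adapt to $D_A$, and $k=1$ gives a distribution-free bound. We compare histograms by their squared Hellinger distance,
$$\Delta(D,D')=\sum_{j=1}^k\Big(\sqrt{D(X_j)}-\sqrt{D'(X_j)}\Big)^2 .$$
It is at most $2$ and convex in each argument, and its square root satisfies the triangle inequality.

Let $\mathcal H_\gamma\subset\mathcal H$ be a smallest $\gamma$-cover of $\mathcal H$ in $\|\cdot\|_\infty$, let $\mathcal N=|\mathcal H_\gamma|$, and put
$$\kappa=\frac2m\log\frac{5\,\mathcal N^2(m_1+1)^k}{\gamma\delta}.$$
For a fixed network architecture with bounded weights and inputs, $\log\mathcal N=O(\log(2/\gamma))$.

### 4.1 Chains and the Alignment Problem

A *link* is a triple $(x,u,v)\in\mathcal X_A\times\mathcal X_B\times\mathcal X_B$. A *chain* $\sigma$ is a sequence of links $(x_i,z_{i-1},z_i)$, $1\le i\le n$, together with weights $a_i\ge0$ such that $\sum_ia_i^2=1$. We set $a_0=a_{n+1}=0$ and let $D_\sigma$ be the distribution that gives mass $a_i^2$ to $x_i$. The *roughness* of $\sigma$, and its *slack* with respect to a pair $(h,g)$, are
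$$\operatorname{rgh}(\sigma)=\sum_{i=0}^n(a_{i+1}-a_i)^2,\qquad\operatorname{slk}_{h,g}(\sigma)=\sum_{i=1}^na_i^2\Big(\|g(x_i)-z_{i-1}\|^2+\|h(x_i)-z_i\|^2\Big).$$
Small slack means that $h(x_i)\approx g(x_{i+1})$. Small roughness means that shifting the mass by one step is hard to detect.

**Definition (Chain Profile).** For a distribution $D$, a hypothesis $g$ and $t,s>0$, let
$$\Phi_{D,g}(t,s)=s+\sup\Big\{R_{D_\sigma}[h,g]\ :\ h\in\mathcal H,\ \operatorname{rgh}(\sigma)\le t,\ \Delta(D_\sigma,D)\le t,\ \operatorname{slk}_{h,g}(\sigma)\le s\Big\}.$$
When $k=1$ this does not depend on $D$, and we write $\Phi_{\mathcal H}(t,s)$ for its supremum over $g\in\mathcal H$.

The profile is nondecreasing in $t$ and $s$. The supremum is over a nonempty set: take $h=g$ and mix long constant chains, one in each cell (Lem. 8).

### 4.2 The Discrepancy

In Appendix A.2, we construct a finite class $\mathcal C^*$ of discriminators $\psi:\mathcal X_B\to(0,\infty)$. It does not depend on $D_A$, on $y$ or on the data. We call a list $v\in\mathcal X_B^{m_1}$ *accepted* if
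$$J_\psi(v):=2-\frac1{m_1}\sum_{i}\psi(v_i)-\frac1{m_2}\sum_j\frac1{\psi(b_j)}\le\kappa\qquad\text{for all }\psi\in\mathcal C^*.$$
The discrepancy of $h$ is the smallest correction that makes its outputs accepted:
$$\hat\rho(h)=\inf\Big\{\frac1{m_1}\sum_i\|h(x_i)-v_i\|^2\ :\ v\text{ is accepted}\Big\}.$$
It requires no paired samples. If $\mathcal N=\infty$, we take $\kappa=\infty$ and $\mathcal C^*=\emptyset$, so that $\hat\rho=0$.

## 5. Risk Bounds for Unsupervised Cross-Domain Mapping

### 5.1 Risk Bounds

We denote the approximation error of $g\in\mathcal H$ by $\mathcal E(g)=R_{D_A}[g,y]+R_{\mathcal S_A}[g,y]$.

**Theorem 1 (Upper Bound).** For every $\mathcal H$, $D_A$ and $y$, the following statements hold together with probability at least $1-\delta$.

**(a)** Every $h_1\in\mathcal H$ satisfies $\hat\rho(h_1)\le R_{\mathcal S_A}[h_1,y]$.

**(b)** For all $h_1,g\in\mathcal H$,
$$R_{D_A}[h_1,y]\le22\,\Phi_{D_A,g}\Big(7\kappa,\ 26\big(\hat\rho(h_1)+\mathcal E(g)+\gamma^2\big)\Big). \tag{2}$$

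**(c)** For all $h_1\in\mathcal H$, all $\mathcal P\subset\mathcal H$ and all $\epsilon>\inf_{g\in\mathcal P}\mathcal E(g)$,
$$R_{D_A}[h_1,y]\le16\sup_{h_2\in\mathcal P:\ \hat\rho(h_2)\le\epsilon}R_{\mathcal S_A}[h_1,h_2]+2\epsilon+2G, \tag{3}$$
where $G:=\sup_{h,g\in\mathcal H}\big(R_{D_A}[h,g]-8R_{\mathcal S_A}[h,g]\big)\le2\kappa+40\gamma^2$.

**Theorem 2 (Lower Bound).** Assume that the hypotheses are continuous and that no cell has an isolated point. Fix $D$, $g\in\mathcal H$ and $0<\epsilon\le1/4$, and let $t=1/(9m_2)$. There are a source $D'$, a hypothesis $h$ and targets $y^-,y^+$, with
$$\Delta(D',D)\le t,\qquad R_{D'}[g,y^-]\le\epsilon,\qquad R_{D'}[h,y^+]\le\epsilon,$$
for which the following holds. For every algorithm, there is $y\in\{y^-,y^+\}$ such that, with probability at least $1/3$, its output $\hat h$ satisfies
$$R_{D'}[\hat h,y]\ge\tfrac1{68}\,\Phi_{D,g}(t,\epsilon/2).$$
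The algorithm may know $D'$ and may return a function outside $\mathcal H$.

Define the minimax risk $\mathfrak M(m,\epsilon)$ as the infimum of the numbers $r$ with the following property. Some algorithm, given $m$ samples from each domain, has risk at most $r$ with probability at least $3/4$ for all $D_A$ and $y$ such that $\inf_{h\in\mathcal H}R_{D_A}[h,y]\le\epsilon$.

**Corollary 3 (Minimax Risk).** Assume that the hypotheses are continuous and that $\mathcal X_A$ has no isolated point. For $0<\epsilon\le1/4$, take $k=1$, $\delta=1/8$ and any $\gamma\le\sqrt\epsilon$. Then
$$\tfrac1{68}\,\Phi_{\mathcal H}\Big(\frac1{9m},\frac\epsilon2\Big)\ \le\ \mathfrak M(m,\epsilon)\ \le\ 22\,\Phi_{\mathcal H}(7\kappa,1400\,\epsilon).$$
The upper bound is attained by minimizing $\hat\rho$ over $\mathcal H_\gamma$.

All proofs are in Appendix A.

### 5.2 Analyzing the Bound

Eq. 2 is the main inequality. It applies to every hypothesis, however it was trained. The first argument of the profile accounts for sampling, and the second for the fit of $h_1$ and the approximation error of the class. Eq. 3 is a simpler companion whose leading term is observable. It is the diameter term of Eq. 1, after the candidates refuted by $\hat\rho$ have been deleted.

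**Thm. 1 implies Eq. 1.** Let $\delta\le1/2$, and apply Thm. 1 with $\delta/2$. The standard Rademacher bounds (Mohri et al., 2012) give, outside an event of probability $\delta/4$ and for all $h,g\in\mathcal H$,
$$|R_{D_A}[h,g]-R_{\mathcal S_A}[h,g]|\lesssim\Xi,\qquad\rho_{\mathcal C}(g\circ D_A,D_B)-\rho_{\mathcal C}(g\circ\mathcal S_A,\mathcal S_B)\lesssim\Xi .$$
In particular, $G\lesssim\Xi$. Fix $g^*\in\mathcal H$ whose risk is within $1/m$ of the infimum. By Hoeffding's inequality, $R_{\mathcal S_A}[g^*,y]\lesssim R_{D_A}[g^*,y]+\Xi$ outside another event of probability $\delta/4$. The triangle inequality through $g^*$ then gives $\mathcal E(g)\lesssim R_{D_A}[g,y]+\Xi$ for all $g$.

Galanti et al. (2018, Appendix A.2) prove that $R_{D_A}[g,y]\le2\rho_{\mathcal C}(g\circ D_A,D_B)+2\mathcal K(g,d;y)$ whenever $d\in\mathcal C$ and $\beta(d)\le1$. Hence $\inf_{g\in\mathcal P}\mathcal E(g)$ is at most a constant times the last three terms of Eq. 1, and Eq. 3 yields Eq. 1. This also shows that a small approximation error is not an additional requirement: it holds whenever the right-hand side of Eq. 1 is small.

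**The remaining gap.** For a fixed architecture and $\gamma$ polynomial in $1/m$, the first arguments in Cor. 3 differ by a factor $O(\log m)$. In general, the factor is of order $\log(\mathcal Nm/\gamma)$, which can be polynomial for nonparametric classes. Prop. 6 shows that $\log\mathcal N$ cannot be removed from the upper bound. The lower bound concerns a worst-case source with nearly the histogram of $D$, and a particular source may be easier.

## 6. Consequences of the Bound

### 6.1 Bounding the Profile

We begin with general architectures. The bound tends to zero whenever the target is identifiable within the class.

**Proposition 4.** Let $\mathcal X_A$ be compact, and let $\mathcal H$ be a class of continuous mappings that is compact in $\|\cdot\|_\infty$. As $t$, $s$ and the diameters of the cells tend to zero,
$$\limsup\Phi_{D,g}(t,s)\le\max\{R_D[h,g]:h\in\mathcal H,\ h\circ D=g\circ D\}.$$

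Next, suppose that the gradient condition measured by $\mathcal K$ holds uniformly over the class. Then the diameter term is unnecessary, the gradient error enters squared, and the discriminators may be arbitrarily complex.

**Proposition 5.** Fix $g\in\mathcal H$ and $K\le1$. Suppose that for each $h\in\mathcal H$ there is $d\in C^2$ with $\beta(d)\le1$ and $\|(\nabla d)\circ g-(h-g)\|_\infty\le K$. Then $\Phi_{D,g}(t,s)\lesssim K^2+s+\sqrt t$, and so Eq. 2 gives
$$R_{D_A}[h_1,y]\lesssim\hat\rho(h_1)+K^2+\mathcal E(g)+\gamma^2+\sqrt\kappa .$$

The right-hand side of Eq. 1 is always at least of order $m^{-1/2}$. That of Eq. 2 can be much smaller.

**Proposition 6.** Let $\mathcal X_A=\mathcal X_B$ be the centered ball of radius $1/2$ in $\mathbb R^N$. Let $\mathcal H$ consist of the maps $x\mapsto Wx$ with $W$ symmetric and $\frac12I\preceq W\preceq I$.

**(a)** For $t\le1$, we have $\Phi_{\mathcal H}(t,s)\asymp t+s$. Hence, for $m\ge4$ and $0<\epsilon\le1/4$,
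$$\epsilon+1/m\lesssim\mathfrak M(m,\epsilon)\lesssim\epsilon+N^2(\log m)/m.$$

**(b)** For the subclass of the $2^N$ diagonal matrices with diagonal entries in $\{\frac12,1\}$, and for $\log m\le N\le m$, we have $\mathfrak M(m,1/m)\asymp N/m$. The upper bound of Cor. 3 is then sharp up to a constant.

### 6.2 Autoregressive Networks and the Cost of Depth

Galanti et al. predict that excess complexity does more harm in unsupervised mapping than in supervised learning. We prove such a separation for a class in which distribution matching has a unique solution.

Let $\mathcal X_A=[-2,2]^N$ and $\mathcal X_B=[-3,3]^N$. In this subsection and its proof, constants may depend on $N$, so the scaling of $\mathcal X_B$ is immaterial. Superscripts denote coordinates. Let $\mathcal H_L$ be the class of maps $h(x)=x+f(x)$ such that:

- each $f^j$ depends only on $x^1,\dots,x^j$, is $\frac12$-Lipschitz and satisfies $|f^j|\le1$;
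- $h$ is computed by a ReLU network with at most $L$ hidden layers, width $6N$ and parameters in $[-2,2]$.

These are increasing triangular maps, also known as Knothe–Rosenblatt maps.

**Theorem 7.** The following hold for all sufficiently large $m$.

**(a)** If $N\ge2$, $L=\lceil\log_2m\rceil$ and $0<\epsilon\le1/4$, then
$$\Big(\epsilon+\frac1m\Big)^{2^{1-N}}\lesssim\mathfrak M(m,\epsilon)\lesssim\Big(\epsilon+\frac{\log^2m}m\Big)^{2^{1-N}}.$$

**(b)** If $N=3$, $L\ge14$ and $0<\epsilon\le m^{-2}$, then, for an absolute constant $C$,
$$\min\Big\{\frac{2^L}{\sqrt m},\ m^{-1/4}\Big\}\lesssim\mathfrak M(m,\epsilon)\lesssim C^L\sqrt{\frac{\log m}m}.$$

With paired samples, least squares over a cover of the same class has risk $O(\epsilon+L(L+\log m)/m)$. Removing the pairs therefore halves the exponent with each added dimension, and turns a polynomial dependence on depth into an exponential one. Earlier rates for triangular maps assume regular densities (Irons et al., 2022; Wang and Marzouk, 2022); see Baptista et al. (2026) for a survey. Thm. 7 concerns arbitrary sources.

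## 7. Conclusions

The risk of learning from unpaired samples is governed by the chains along which one hypothesis is a shifted copy of another. Such chains give hard instances, and their absence gives discriminators. This yields a theorem that contains the IPM bound and is optimal up to constants and an entropy factor in the sample size. The results are statistical. We do not give an efficient algorithm for computing $\hat\rho$.

## References

- Y. Bai, T. Ma and A. Risteski. Approximability of discriminators implies diversity in GANs. *ICLR*, 2019.
- R. Baptista, B. Bloem-Reddy and B. Hosseini. Transport for conditional sampling: foundations and applications. arXiv:2611.01436, 2026.
- Y. Baraud. Estimator selection with respect to Hellinger-type risks. *Probab. Theory Related Fields*, 2011.
- S. Benaim, T. Galanti and L. Wolf. Estimating the success of unsupervised image to image translation. *ECCV*, 2018.
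- L. Birgé. Approximation dans les espaces métriques et théorie de l'estimation. *Z. Wahrsch. Verw. Gebiete*, 1983.
- C. Conley. *Isolated Invariant Sets and the Morse Index*. AMS, 1978.
- T. Cover and J. Thomas. *Elements of Information Theory*, 2nd ed. Wiley, 2006.
- V. Divol, J. Niles-Weed and A.-A. Pooladian. Optimal transport map estimation in general function spaces. arXiv:2212.03722, 2022.
- D. Donoho and R. Liu. Geometrizing rates of convergence, II. *Ann. Statist.*, 1991.
- T. Galanti, S. Benaim and L. Wolf. Risk bounds for unsupervised cross-domain mapping with IPMs. arXiv:1807.08501, 2018.
- A. Goldenshluger, A. Juditsky and A. Nemirovski. Hypothesis testing by convex optimization. *Electron. J. Statist.*, 2015.
- J.-C. Hütter and P. Rigollet. Minimax estimation of smooth optimal transport maps. *Ann. Statist.*, 2021.
- N. Irons, M. Scetbon, S. Pal and Z. Harchaoui. Triangular flows for generative modeling: statistical consistency, smoothness classes, and fast rates. *AISTATS*, 2022.
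- L. Le Cam. Convergence of estimates under dimensionality restrictions. *Ann. Statist.*, 1973.
- M. Mohri, A. Rostamizadeh and A. Talwalkar. *Foundations of Machine Learning*. MIT Press, 2012.
- N. Moriakov, J. Adler and J. Teuwen. Kernel of CycleGAN as a principal homogeneous space. *ICLR*, 2020.
- S. Nowozin, B. Cseke and R. Tomioka. f-GAN: training generative neural samplers using variational divergence minimization. *NeurIPS*, 2016.
- Y. Polyanskiy and Y. Wu. Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616, 2019.
- R. T. Rockafellar. Characterization of the subdifferentials of convex functions. *Pacific J. Math.*, 1966.
- S. Shrestha and X. Fu. Towards identifiable unsupervised domain translation: a diversified distribution matching approach. *ICLR*, 2024.
- S. Shrestha, S. Timilsina, H.-S. Nguyen and X. Fu. Domain transfer becomes identifiable via a single alignment. arXiv:2605.17918, 2026.
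- S. Syrota, A. Lopez I Serrano, J. Franck and S. Hauberg. Identifiable alignment of unpaired representations. arXiv:2611.11460, 2026.
- M. Telgarsky. Benefits of depth in neural networks. *COLT*, 2016.
- A. Vacher and F.-X. Vialard. Parameter tuning and model selection in optimal transport with semi-dual Brenier formulation. *NeurIPS*, 2022.
- S. Wang and Y. Marzouk. On minimax density estimation via measure transport. arXiv:2207.10231, 2022.
- Y. Yatracos. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Ann. Statist.*, 1985.

## Appendix A. Proofs of the Main Results

### A.1 Useful Lemmas

For a function $\Gamma$ on links and a chain $\sigma$ with links $l_i$, write $\Gamma(\sigma)=\sum_ia_i^2\Gamma(l_i)$. The slack, the risk $R_{D_\sigma}[h,g]$ and the histogram of $D_\sigma$ are all of this form. Note that $\operatorname{rgh}(\sigma)=2-2\sum_ia_ia_{i+1}\le2$, and that $n$ equal weights have roughness $2/n$.

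**Lemma 8 (Mixing).** For chains $\sigma,\sigma'$ and $p\in[0,1]$, there is a chain $\sigma''$ such that $\operatorname{rgh}(\sigma'')=p\operatorname{rgh}(\sigma)+(1-p)\operatorname{rgh}(\sigma')$ and $\Gamma(\sigma'')=p\Gamma(\sigma)+(1-p)\Gamma(\sigma')$ for every $\Gamma$.

*Proof.* Multiply the weights by $\sqrt p$ and $\sqrt{1-p}$, respectively, and join the chains by a link of weight zero. ∎

**Lemma 9 (Telescoping).** Suppose that $\operatorname{rgh}(\sigma)\le t$ and $\operatorname{slk}_{h,g}(\sigma)\le s$. For every bounded Lipschitz function $d$ on $\mathcal X_B$,
$$\Big|\sum_ia_i^2\big(d(z_i)-d(z_{i-1})\big)\Big|\le2\|d\|_\infty\sqrt t,\qquad\big|\mathbb E_{D_\sigma}[d\circ h-d\circ g]\big|\le2\|d\|_\infty\sqrt t+\|d\|_{\rm Lip}\sqrt{2s}.$$

*Proof.* The first sum equals $\sum_{i=0}^n(a_i-a_{i+1})(a_i+a_{i+1})d(z_i)$, and the Cauchy–Schwarz inequality bounds it. Replacing $z_i$ by $h(x_i)$ and $z_{i-1}$ by $g(x_i)$ in the $i$-th term changes the sum by at most $\|d\|_{\rm Lip}\sqrt{2s}$. ∎

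The next lemma is the main step. Its assumption concerns only chains, but its conclusion applies to arbitrary lists of links, such as those formed from a sample.

**Lemma 10 (Chains or a Discriminator).** Let $\Gamma(x,u,v)$ be a function on links, with values in a Euclidean space, that is continuous in $v$. Let $U$ be a nonempty open convex set. Suppose that every chain with $\Gamma(\sigma)\in U$ has roughness at least $t$. Then there is a Borel function $\phi:\mathcal X_B\to(0,\infty)$ such that, for every finite list of links $(x_i,u_i,v_i)_{i\le n}$,
$$\frac1n\sum_i\Gamma(x_i,u_i,v_i)\in U\quad\Longrightarrow\quad\frac1n\sum_i\Big(2-\phi(v_i)-\frac1{\phi(u_i)}\Big)\ge t .$$

*Proof.* By Lem. 8, the set of pairs $(\Gamma(\sigma),\operatorname{rgh}(\sigma))$ is convex. It is disjoint from the open convex set $U\times(-\infty,t)$. Hence there are an affine function $F$ and a number $\lambda$ such that
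$$F(\Gamma(\sigma))\le\lambda\operatorname{rgh}(\sigma)\ \text{ for all }\sigma,\qquad F(\xi)>\lambda\tau\ \text{ for all }\xi\in U,\ \tau<t.$$
Letting $\tau\to-\infty$ shows that $\lambda\ge0$.

If $\lambda=0$, chains with one link give $F(\Gamma(l))\le0$ for every link $l$. Then no average of values of $\Gamma$ lies in $U$, and we take $\phi=1$.

Otherwise, normalize so that $\lambda=1$. Then $F\ge t$ on $U$. Put $q(l)=2-F(\Gamma(l))$. The first separation inequality says that
$$\mathcal Q(\sigma):=\sum_{i=1}^nq(l_i)a_i^2-2\sum_{i=1}^{n-1}a_ia_{i+1}\ge0 .$$
By homogeneity, this holds for all nonnegative weights, normalized or not.

Let $\phi(v)$ be the infimum of $\mathcal Q$ over unnormalized chains, of any length $n$, with $z_n=v$ and $a_n=1$. It is finite and nonnegative. It is an infimum of continuous functions of $v$, so it is upper semicontinuous and therefore Borel.

Take such a chain ending at $u$, multiply its weights by $b\ge0$, and append the link $(x,u,v)$ with weight $1$. Taking the infimum over the first chain gives
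$$0\le\phi(v)\le b^2\phi(u)-2b+q(x,u,v).$$
Since $b$ can be arbitrarily large, $\phi(u)>0$. The choice $b=1/\phi(u)$ gives
$$2-\phi(v)-1/\phi(u)\ge F(\Gamma(x,u,v)).$$
Average over the list, and use that $F$ is affine and at least $t$ on $U$. ∎

### A.2 Proof of Thm. 1

If $\mathcal N=\infty$, part (a) and the bound on $G$ are trivial. Only the case $\kappa>1/2$ of (b) and the first paragraph of (c) are then needed.

**The discriminators.** Fix $h,g\in\mathcal H_\gamma$, a possible histogram $\pi$ of $m_1$ points, and a number $s$ in the grid $\{2^j\gamma^2:j\ge0\}\cap(0,4]$. Let $r_0$ be the supremum of $R_{D_\sigma}[h,g]$ over the chains with
$$\operatorname{rgh}(\sigma)\le5\kappa,\qquad\operatorname{slk}_{h,g}(\sigma)\le s,\qquad\Delta(D_\sigma,\pi)\le\kappa, \tag{4}$$
and let $r_0=-1$ if there is no such chain. Let $O\subset\mathbb R^k$ be an open ball around $\pi$, so small that every probability vector $\pi'\in O$ has $\Delta(\pi',\pi)\le\kappa$. Set
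$$\Gamma(x,u,v)=\Big(\|h(x)-g(x)\|^2,\ \ \|g(x)-u\|^2+\|h(x)-v\|^2,\ \ (\mathbf 1[x\in X_j])_{j\le k}\Big)$$
and $U=(r_0,\infty)\times(-\infty,s)\times O$. By the definition of $r_0$, Lem. 10 applies with $t=5\kappa$ and gives a function $\phi$. We place in $\mathcal C^*$ the two functions
$$\psi^+=\frac{1+\phi}2,\qquad\psi^-=\frac{1+1/\phi}2 .$$
Since $1/\psi^++1/\psi^-=2$, the sample $\mathcal S_B$ cancels from the following identity, which holds for all lists $u,v$:
$$J_{\psi^+}(v)+J_{\psi^-}(u)=\frac1{2m_1}\sum_i\Big(2-\phi(v_i)-\frac1{\phi(u_i)}\Big). \tag{5}$$
The grid has at most $3+2\log_2(1/\gamma)\le3/\gamma$ points, and there are at most $(m_1+1)^{k-1}$ histograms. Thus $|\mathcal C^*|\le3\mathcal N^2(m_1+1)^k/\gamma$.

**Three events.** We show that, with probability at least $1-\delta$:

- (E1) the list $(y(x_i))_i$ is accepted;
- (E2) $\Delta(\mathcal S_A,D_A)\le\kappa$;
- (E3) $R_{D_A}[h,g]\le2R_{\mathcal S_A}[h,g]+\kappa\|h-g\|_\infty^2$ for all $h,g\in\mathcal H_\gamma$.

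For (E1), fix $\psi\in\mathcal C^*$. The inequality $e^{-\tau}\le1/(1+\tau)$, valid for $\tau>-1$, gives
$$I_1:=\mathbb E_{D_B}e^{(1-\psi)/2}\le\mathbb E_{D_B}\frac2{1+\psi},\qquad I_2:=\mathbb E_{D_B}e^{(1-1/\psi)/2}\le\mathbb E_{D_B}\frac{2\psi}{1+\psi}.$$
So $I_1+I_2\le2$, and $I_1I_2\le1$. The points $y(x_i)$ and $b_j$ are independent with distribution $D_B$. Since $m\le m_1,m_2$, Jensen's inequality gives $\mathbb Ee^{mJ_\psi/2}\le(I_1I_2)^m\le1$ for the list $(y(x_i))_i$. Hence (E1) fails with probability at most $|\mathcal C^*|e^{-m\kappa/2}$.

For (E2), $\Delta$ is at most the Kullback–Leibler divergence of the empirical histogram from the true one. That divergence exceeds $\kappa$ with probability at most $(m_1+1)^ke^{-m_1\kappa}$ (Cover and Thomas, 2006, Thm. 11.2.1).

For (E3), let $h\ne g$ and $Z=\|h(x)-g(x)\|^2/\|h-g\|_\infty^2\in[0,1]$. Then $\mathbb Ee^{-Z}\le1-\mathbb EZ/2\le e^{-\mathbb EZ/2}$. By Markov's inequality, the sample mean $\bar Z$ satisfies $\mathbb EZ/2-\bar Z>\kappa/2$ with probability at most $e^{-m_1\kappa/2}$.

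The failure probabilities sum to at most $5\mathcal N^2(m_1+1)^k\gamma^{-1}e^{-m\kappa/2}=\delta$. The rest of the proof is deterministic.

**Part (a)** follows from (E1) and the definition of $\hat\rho$.

**Part (b).** Write $g_1$ for the hypothesis called $g$ in the statement. Put
$$\varepsilon=\hat\rho(h_1)+\mathcal E(g_1)+\gamma^2,\qquad\Phi=\Phi_{D_A,g_1}(7\kappa,26\varepsilon).$$
If $\kappa>1/2$, every single link $(x,g_1(x),h_1(x))$ is admissible in the profile. Then $R_{D_A}[h_1,y]\le2\|h_1-g_1\|_\infty^2+2\varepsilon\le2\Phi$. Assume from now on that $\kappa\le1/2$.

Choose $h,g\in\mathcal H_\gamma$ within $\gamma$ of $h_1,g_1$. Let $u_i=y(x_i)$, and let $v$ be an accepted list with $\frac1{m_1}\sum_i\|h_1(x_i)-v_i\|^2\le\hat\rho(h_1)+\gamma^2$. The average
$$\frac1{m_1}\sum_i\Big(\|g(x_i)-u_i\|^2+\|h(x_i)-v_i\|^2\Big)$$
is at most $2$. It is also at most $2\mathcal E(g_1)+2\hat\rho(h_1)+6\gamma^2\le6\varepsilon$. Let $s$ be the smallest grid point strictly above it, so that $s\le12\varepsilon$. Consider $r_0$, $U$ and $\phi$ for $h$, $g$, $s$ and the histogram $\pi$ of $\mathcal S_A$.

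Suppose that $R_{\mathcal S_A}[h,g]>r_0$. Then the average of $\Gamma$ over the links $(x_i,u_i,v_i)$ lies in $U$. By Lem. 10, the right-hand side of Eq. 5 is at least $5\kappa/2$. The left-hand side is at most $2\kappa$, because both lists are accepted. This contradiction shows that $R_{\mathcal S_A}[h,g]\le r_0$. In particular, $r_0\ge0$, and some chain $\sigma$ satisfies Eq. 4 and $R_{D_\sigma}[h,g]\ge R_{\mathcal S_A}[h,g]/2$.

Choose $x^*$ with $\|h(x^*)-g(x^*)\|^2\ge\|h-g\|_\infty^2/2$. Mix $\sigma$, with proportion $1-\kappa$, and the single link $(x^*,g(x^*),h(x^*))$, with proportion $\kappa$. The resulting chain $\sigma'$ has roughness at most $7\kappa$ and slack at most $s$. By (E2), $\Delta(D_\sigma,D_A)\le4\kappa$, so convexity gives $\Delta(D_{\sigma'},D_A)\le6\kappa$. By (E3),
$$R_{D_{\sigma'}}[h,g]\ge\tfrac14R_{\mathcal S_A}[h,g]+\tfrac\kappa2\|h-g\|_\infty^2\ge\tfrac18R_{D_A}[h,g].$$
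Moreover, $\operatorname{slk}_{h,g_1}(\sigma')\le2s+2\gamma^2\le26\varepsilon$. Thus $(h,\sigma')$ is admissible in the definition of $\Phi$, and
$$R_{D_A}[h,g]\le8R_{D_{\sigma'}}[h,g]\le16R_{D_{\sigma'}}[h,g_1]+16\gamma^2\le16\Phi .$$
Since $26\varepsilon\le\Phi$, the triangle inequality in $L^2(D_A)$ gives
$$\sqrt{R_{D_A}[h_1,y]}\le4\sqrt\Phi+2\gamma+\sqrt{\mathcal E(g_1)}\le\big(4+3/\sqrt{26}\big)\sqrt\Phi\le\sqrt{22\,\Phi}.$$

**Part (c).** Choose $g\in\mathcal P$ with $\mathcal E(g)\le\epsilon$. By (a), $\hat\rho(g)\le\epsilon$. Eq. 3 follows from
$$R_{D_A}[h_1,y]\le2R_{D_A}[h_1,g]+2\epsilon\le16R_{\mathcal S_A}[h_1,g]+2G+2\epsilon.$$

To bound $G$, take $h_1,g_1\in\mathcal H$ and $h,g\in\mathcal H_\gamma$ within $\gamma$ of them. By (E3),
$$R_{D_A}[h_1,g_1]\le2R_{D_A}[h,g]+8\gamma^2\le4R_{\mathcal S_A}[h,g]+2\kappa+8\gamma^2\le8R_{\mathcal S_A}[h_1,g_1]+2\kappa+40\gamma^2.\qquad∎$$

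### A.3 Proofs of Thm. 2 and Cor. 3

*Proof of Thm. 2.* Write $\Phi=\Phi_{D,g}(t,\epsilon/2)=r^*+\epsilon/2$. We first find an admissible pair $(h,\sigma)$ with
$$V:=\sum_ia_i^2\|z_i-z_{i-1}\|^2\ge\Phi/17 .$$
If $r^*\ge8\epsilon$, choose an admissible pair with $r:=R_{D_\sigma}[h,g]\ge r^*/2\ge4\epsilon$. The triangle inequality gives $\sqrt V\ge\sqrt r-\sqrt\epsilon\ge\sqrt r/2$. So $V\ge r^*/8\ge\Phi/17$.

If $r^*<8\epsilon$, take $h=g$. In each cell pick a point $x$. Since $\mathcal X_B$ is convex with diameter $1$, it contains a point $z'$ at distance $\sqrt{\epsilon/2}$ from $g(x)$. Form a chain with $n\ge2/t$ equal weights, in which every $x_i$ equals $x$ and the $z_i$ alternate between $g(x)$ and $z'$. Mix these chains with proportions $D(X_j)$. The result is admissible and has $V=\epsilon/2\ge\Phi/17$.

Now move the points $x_i$ slightly within their cells, so that they become distinct. This does not change $V$, the roughness or the histogram. By continuity, the slack can be kept below $\epsilon$. Define
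$$D'=D_\sigma,\qquad y^-(x_i)=z_{i-1},\qquad y^+(x_i)=z_i,$$
and let both targets equal $g$ elsewhere. Then $R_{D'}[g,y^-]\le\epsilon$, $R_{D'}[h,y^+]\le\epsilon$ and $R_{D'}[y^-,y^+]=V$.

The distributions $y^+\circ D'$ and $y^-\circ D'$ are the images of $(a_i^2)_{i=0}^n$ and $(a_{i+1}^2)_{i=0}^n$ under $i\mapsto z_i$. Their squared Hellinger distance is therefore at most $\operatorname{rgh}(\sigma)\le t$. The squared Hellinger distance is subadditive over products and dominates the squared total variation distance. Also, $\mathcal S_A$ has the same distribution under both targets. So the two distributions of the data are within total variation $\sqrt{m_2t}=1/3$.

The events $R_{D'}[\hat h,y^-]<V/4$ and $R_{D'}[\hat h,y^+]<V/4$ are disjoint. Their probabilities, under the respective targets, thus sum to at most $4/3$. One of them is at most $2/3$, and $V/4\ge\Phi/68$. ∎

*Proof of Cor. 3.* The lower bound follows from Thm. 2 by taking the supremum over $g$.

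For the upper bound, fix $g\in\mathcal H$ with $R_{D_A}[g,y]\le2\epsilon$. By Markov's inequality, $R_{\mathcal S_A}[g,y]\le16\epsilon$ with probability at least $7/8$. Work on the intersection of this event with that of Thm. 1. Then $\mathcal E(g)\le18\epsilon$. Thm. 1(a), applied to a member of $\mathcal H_\gamma$ within $\gamma$ of $g$, shows that the minimizer $\hat h$ has $\hat\rho(\hat h)\le34\epsilon$. Apply Eq. 2, and note that $26(34+18+1)\le1400$. ∎

### A.4 Proofs of Props. 4–6

*Proof of Prop. 4.* Take admissible pairs $(h_n,\sigma_n)$ whose risks converge to the upper limit. Passing to a subsequence, $h_n\to h\in\mathcal H$ uniformly. The histograms of $D_{\sigma_n}$ and $D$ are within $2\sqrt{t_n}$ in $\ell^1$ and the cells shrink, so $D_{\sigma_n}\to D$ weakly. Hence $R_{D_{\sigma_n}}[h_n,g]\to R_D[h,g]$. Passing to the limit in Lem. 9 gives $\mathbb E_D[d\circ h]=\mathbb E_D[d\circ g]$ for all bounded Lipschitz $d$. Thus $h\circ D=g\circ D$. ∎

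*Proof of Prop. 5.* Fix an admissible pair $(h,\sigma)$ and the corresponding $d$. We have $\|\nabla d\|\le2$ at the points $g(x)$, so $\|\nabla d\|\le3$ on $\mathcal X_B$. After subtracting a constant, $\|d\|_\infty\le3$.

For a link $(x,u,v)$, put $w=v-u$ and $e=\nabla d(u)-w$. Then $\|e\|\le K+2\|u-g(x)\|+\|v-h(x)\|$, and Taylor's theorem gives
$$d(v)-d(u)\ge\langle w+e,w\rangle-\tfrac12\|w\|^2\ge\tfrac14\|w\|^2-\|e\|^2 .$$
Averaging over $\sigma$ and using Lem. 9, we get $\sum_ia_i^2\|z_i-z_{i-1}\|^2\lesssim K^2+s+\sqrt t$. Finally, $R_{D_\sigma}[h,g]\le3\sum_ia_i^2\|z_i-z_{i-1}\|^2+3s$. ∎

*Proof of Prop. 6.* (a) Let $h(x)=W_1x$ and $g(x)=W_2x$, and put $Q=W_2^{-1}-W_1^{-1}$ and $w=h(x)-g(x)$. Then $Qh(x)=W_2^{-1}w$ and $Qg(x)=W_1^{-1}w$. Both have norm at most $2\|w\|$, and
$$\langle Qh(x),h(x)\rangle-\langle Qg(x),g(x)\rangle=\langle(W_1^{-1}+W_2^{-1})w,w\rangle\ge2\|w\|^2 .$$
For an admissible chain, let $r=R_{D_\sigma}[h,g]$, $p_i=a_ih(x_i)$ and $q_i=a_ig(x_i)$, with $p_0=q_{n+1}=0$. The sequence
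$$p_i-q_{i+1}=(a_i-a_{i+1})z_i+a_i(h(x_i)-z_i)-a_{i+1}(g(x_{i+1})-z_i)$$
has $\ell^2$ norm at most $\sqrt t/2+\sqrt{2s}$. Therefore
$$2r\le\sum_{i=0}^n\langle Q(p_i+q_{i+1}),p_i-q_{i+1}\rangle\le4\sqrt r\,\big(\sqrt t/2+\sqrt{2s}\big),$$
and $r\le2t+16s$.

Conversely, take $W_1=I$ and $W_2=I/2$. Mix a long constant chain at the origin with a single link of zero slack at a point of norm $1/2$, giving the link proportion $t/4$. This chain is admissible and has risk $t/64$.

The bounds on $\mathfrak M$ follow from Cor. 3. For the upper one, replace $\epsilon$ by $\max(\epsilon,1/m)$, take $\gamma=m^{-1/2}$, and use $\log\mathcal N\lesssim N^2\log m$.

(b) With $\gamma=m^{-1/2}$ we have $\kappa\lesssim N/m$, so (a) and Cor. 3 give the upper bound. For the lower bound, put mass $1/(10m)$ on each point $e_j/2$, where $e_j$ is the $j$-th basis vector, and the rest on the origin. Draw the diagonal uniformly at random.

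With probability at least $0.9$, no point of $\mathcal S_B$ is a nonzero multiple of $e_j$. In that case the $j$-th entry is uniform given the data, so the squared error at $e_j/2$ is at least $1/64$ with conditional probability at least $1/2$. The fraction of indices with such an error thus has mean at least $0.45$. It is therefore at least $0.2$ with probability greater than $1/4$, and the risk is then at least $N/(3200m)$. ∎

### A.5 Proof of Thm. 7

The networks have $O(L)$ parameters, and their outputs are $C^L$-Lipschitz in these parameters. Hence $\log\mathcal N\lesssim L(L+\log(1/\gamma))$. We estimate the profile and then apply Cor. 3. We may assume that $t,s\le1$, and we put $\theta=\sqrt{t+s}$.

**Upper bound for all depths.** Let $h,g\in\mathcal H_L$. Extend their residuals $f$ to $\mathbb R^N$ by composing them with the projection onto the cube. The $j$-th coordinate of each map then has slope in $[\frac12,\frac32]$ in $x^j$. So both maps are triangular bijections with Lipschitz inverses.

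The displacement $\zeta(z)=h(g^{-1}(z))-z$ is bounded and Lipschitz. Its coordinate $\zeta^j$ depends only on $z^1,\dots,z^j$, and $z^j+\zeta^j(z)$ is increasing in $z^j$. Consequently, for $z=g(x)$ and $w=\zeta(z)=h(x)-g(x)$,
$$\operatorname{sgn}(w^j)\,\zeta^j(z+\tau w^je_j)\ge(1-\tau)|w^j|\qquad(0\le\tau\le1). \tag{6}$$
Define
$$d_1(z)=\int_0^{z^1}\operatorname{sgn}\zeta^1(u)\,du,\qquad d_j(z)=\int_0^{z^j}\zeta^j(z^1,\dots,z^{j-1},u)\,du\quad(j\ge2).$$
These functions are bounded and Lipschitz on $\mathcal X_B$. Move from $z$ to $z+w$, changing the $j$-th coordinate first. By Eq. 6,
$$d_1(z+w)-d_1(z)=|w^1|,\qquad d_j(z+w)-d_j(z)\ge\tfrac12|w^j|^2-C\sum_{l<j}|w^l| .$$
For an admissible chain, let $\mu_j=\mathbb E_{D_\sigma}|w^j|$ and $\nu_j=\mathbb E_{D_\sigma}|w^j|^2$. Lem. 9 gives
$$\nu_1\le2\mu_1\lesssim\theta,\qquad\nu_j\lesssim\theta+\sum_{l<j}\mu_l\quad(j\ge2). \tag{7}$$
Since $\mu_l\le\sqrt{\nu_l}$, induction gives $\nu_j\lesssim\theta^{2^{2-j}}$ for $j\ge2$. Thus
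$$\Phi_{\mathcal H_L}(t,s)\lesssim(t+s)^{2^{1-N}}. \tag{8}$$

**Upper bound in terms of the depth.** Let $N=3$. Splitting by activation patterns covers $\mathbb R^3$ by at most $C^L$ convex sets on which both $h$ and $g$ are affine. Their images under $g$ are convex, and $\zeta$ is affine on each image.

For $\alpha\in(0,1]$, let $F(z^1,z^2)$ be the second coordinate of $\zeta(z)/\alpha$, clipped to $[-1,1]$. It is $O(1/\alpha)$-Lipschitz, and its total variation along any line is at most $2C^L$. So the function $T(u)=\int_{-3}^3|\partial_1F(u,\tau)|\,d\tau$ satisfies $T\lesssim1/\alpha$ and $\int_{-3}^3T\lesssim C^L$. Set
$$d(z)=\int_0^{z^2}F(z^1,\tau)\,d\tau+\int_0^{z^1}T(u)\operatorname{sgn}\zeta^1(u)\,du .$$
Then $\|d\|_\infty\lesssim C^L$ and $\|d\|_{\rm Lip}\lesssim1/\alpha$ on $\mathcal X_B$.

Move from $z$ to $z+w$, changing the second coordinate first. By Eq. 6, this increases $d$ by at least $|w^2|-\alpha$. Changing the first coordinate then alters the first integral by at most $\big|\int_{z^1}^{z^1+w^1}T\big|$. By Eq. 6 again, it increases the second integral by exactly that amount.

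Lem. 9 now gives $\mu_2\lesssim\alpha+C^L\sqrt t+\sqrt s/\alpha$. Taking $\alpha=s^{1/4}$ and using Eq. 7, we obtain
$$\Phi_{\mathcal H_L}(t,s)\lesssim C^L\sqrt t+s^{1/4}. \tag{9}$$

**The hard pair.** Let $\eta_1,\dots,\eta_N$ be powers of two with
$$\eta_N=\tfrac18,\qquad\eta_{j-1}\le\eta_j^2/100\quad(2\le j\le N),\qquad\eta_2\ge2^{1-L}. \tag{10}$$
Let $\omega(u)=1-\operatorname{dist}(u,4\mathbb Z)$, and let $\operatorname{clip}$ be the projection onto $[-1,1]$. Take $g(x)=x$ and $h(x)=x+f(x)$, where
$$f^1=\eta_1,\qquad f^j(x)=\frac14\Big[\eta_j\,\omega\Big(\frac{x^{j-1}}{\eta_j}\Big)+\Big(1+\frac{\eta_j}2\Big)\operatorname{clip}(x^j)-x^j\Big]\quad(j\ge2).$$
Each $f^j$ is $\frac12$-Lipschitz and bounded by $1$ on $\mathcal X_A$.

To compute $h$, we use the sawtooth construction of Telgarsky (2016). On $[-2,2]$ we have $\operatorname{dist}(x,4\mathbb Z)=|x|$, and
$$\operatorname{dist}(x,c\mathbb Z)=\tfrac c2-\big|\tfrac c2-\operatorname{dist}(x,2c\mathbb Z)\big| .$$
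So $\eta_j\omega(x/\eta_j)=\eta_j-\operatorname{dist}(x,4\eta_j\mathbb Z)$ takes $1+\log_2(1/\eta_j)\le L$ layers of two units. Four more units per coordinate carry $x^j$ and $\operatorname{clip}(x^j)$. All parameters lie in $[-2,2]$, so $h,g\in\mathcal H_L$.

**Counting large steps.** Consider a sequence $x_1,x_2,\dots$ whose first coordinate moves in $[-2,2]$ by steps $\pm\eta_1$. Its other coordinates start at $0$ and follow $x_{i+1}^j=h^j(x_i)$. A *sweep* of a coordinate is a run of steps in which it moves monotonically from a value $\le-1$ to a value $\ge1$, or in the opposite direction.

*Claim.* For $j\ge2$, coordinate $j$ stays in $[-2,2]$, and its steps have size at most $\eta_j$. Every sweep of coordinate $j-1$ contains at least $1/(2\eta_j)$ disjoint sweeps of coordinate $j$, each with a step of size at least $\eta_j/8$.

To prove the claim, write $\eta=\eta_j$, $\xi=x^j$ and $\omega=\omega(x^{j-1}/\eta)$. The update is increasing in $\xi$, so the invariance of an interval can be checked at its endpoints. It preserves $|\xi|\le1+\frac32\eta$, and on this interval $|f^j|\le\eta$. The formula for $f^j$ also gives the following facts, together with their mirror images under $(\xi,\omega)\mapsto(-\xi,-\omega)$.

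1. If $\omega\ge-\frac12$, the half-line $\xi\ge1$ is preserved.
2. If $\omega\ge\frac12$ and $\xi\le1$, then $f^j\ge0$. If in addition $\xi\ge0$, then $f^j\ge\eta/8$.
3. If $\omega\ge\frac34$ and $\xi\le1$, then $f^j\ge\eta/16$.

Call the intervals of values of $x^{j-1}$ on which $|\omega|\ge\frac12$ *zones*. They have length $\eta$, are centered at the points of $2\eta\mathbb Z$, and alternate in sign. On the middle half of a zone, $|\omega|\ge\frac34$.

A sweep of coordinate $j-1$ passes through the $1/\eta-1$ zones contained in $[-1,1]$. Its steps have size at most $\eta^2/100$, so it spends at least $50/\eta-1$ steps in the middle half of each zone. Since $(50/\eta-1)\eta/16>3>2+\frac32\eta$, fact 3 shows that $\xi$ reaches $[1,\infty)$ in every positive zone. By fact 1, it stays there until the next negative zone. The mirror statements hold for negative zones.

By fact 2, each zone after the first therefore produces a sweep of $\xi$. An upward sweep visits $[0,1)$, where its step is at least $\eta/8$, and downward sweeps are symmetric. There are at least $1/\eta-2\ge1/(2\eta)$ such sweeps, which proves the claim.

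By induction, every sweep of the first coordinate contains at least $\prod_{j=2}^N(2\eta_j)^{-1}$ steps with $\|h(x_i)-g(x_i)\|\ge1/64$.

**The chains.** Use the links $(x_i,x_i,x_{i+1})$, and let $\eta_1$ be the largest power of two with $4\eta_1^2\le\max(t,s)$. Then $\eta_1\asymp\theta$.

If $t\ge s$, let the first coordinate run once from $-2$ to $2$, in $n=4/\eta_1$ steps. The slack is zero. Take $a_i$ proportional to $\sin(\pi i/(n+1))$. The roughness is $2-2\cos(\pi/(n+1))\le\eta_1^2\le t$, and $a_i^2\gtrsim\eta_1$ during the sweep from $-1$ to $1$.

If $s>t$, let the first coordinate run back and forth between $-1$ and $1$, and use equal weights. Each link has slack at most $4\eta_1^2\le s$, and each sweep takes $2/\eta_1$ steps. With sufficiently many sweeps, the roughness is at most $t$.

In both cases,
$$\Phi_{\mathcal H_L}(t,s)\gtrsim\eta_1\prod_{j=2}^{N-1}\eta_j^{-1}. \tag{11}$$

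**Conclusion.** For the lower bounds, Cor. 3 uses $t\asymp1/m$ and $s\asymp\epsilon$. Decreasing $s$ by a constant factor if necessary, we may assume that $\theta$ is below any given constant.

For (a), let $\eta_j$ be the smallest power of two that is at least $10\sqrt{\eta_{j-1}}$, for $2\le j<N$. Then $\eta_j\asymp\theta^{2^{1-j}}$ for $j<N$, and Eq. 10 holds for large $m$. Since $\sum_{j=2}^{N-1}2^{1-j}=1-2^{2-N}$, Eq. 11 gives
$$\Phi_{\mathcal H_L}(t,s)\gtrsim\theta^{2^{2-N}}=(t+s)^{2^{1-N}}.$$
For the upper bound, replace $\epsilon$ by $\max(\epsilon,1/m)$ and take $\gamma\asymp m^{-1/2}$. Then $\kappa\lesssim(\log^2m)/m$, and Eq. 8 applies.

For (b), we have $s\le t$ for large $m$. Let $\eta_2$ be the smallest power of two that is at least $\max\{2^{1-L},10\sqrt{\eta_1}\}$. Since $L\ge14$, Eq. 10 holds for large $m$, and Eq. 11 gives
$$\Phi_{\mathcal H_L}(t,s)\gtrsim\eta_1/\eta_2\asymp\min\{2^L\sqrt t,\ t^{1/4}\}.$$
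For the upper bound, replace $\epsilon$ by $m^{-2}$ and take $\gamma\asymp1/m$. Then $\kappa\lesssim L(L+\log m)/m$, and Eq. 9 gives the result after enlarging $C$. ∎
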